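# How Much Must Incremental Belief Space Planning Update? Tight Matrix–Vector Bounds for Gaussian Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

*How much of the new information must a robot process before it can plan again?* Incremental belief space planning (iX-BSP) stores a tree of future beliefs. When the new posterior is close to a predicted one, it updates the re-used beliefs and recomputes their rewards. We determine how far this step can be improved for linear-Gaussian models. Cost is the number of *passes*, that is, matrix–vector products with the new information matrix. All other arithmetic is exact and free.

Let the state dimension be $n\ge2$, let $N\ge2$ beliefs be re-used, and let the posterior be within square-root Jeffreys distance $D$ of its prediction. Let $\eta_0$ be a small absolute constant. For $\eta\le\eta_0\min\{1,D\}$, updating all joint-entropy rewards to accuracy $\eta$ takes $\Theta(\min\{n,D^2\eta^{-2}\ln N\})$ passes. Merely selecting an $\eta$-optimal candidate takes just as many.

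Updating the belief means can cost exponentially more. Suppose that the re-used beliefs are also within $D$ of their updates in root mean square, that $D\ge1$, and that $\eta\le\eta_0/D$. Then the means take $\Theta(\min\{n,\ N+(D^4M)^{1/3}+M/\ln(2+M/D^2)\})$ passes, where $M=N\ln(1/\eta)$. The lower bounds hold for all adaptive randomized algorithms.

## 1 Introduction

Belief space planning (BSP) scores each candidate action sequence by the future beliefs it may produce. The number of these beliefs grows exponentially with the horizon, and successive planning sessions compute similar ones. Farhi and Indelman (2021) exploit this similarity in iX-BSP. Their planner finds the stored belief closest to the new posterior in a distance $\mathbb D_{\sqrt J}$. If the distance is below a threshold $\epsilon_c$, it re-uses the subtree under that belief. It updates each re-used belief and then evaluates its reward.

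Their paper raises two questions that it does not settle. First, it asserts that the effort of an update grows with the distance, but gives no rate and chooses $\epsilon_c$ heuristically. Second, it leaves the incremental update of a stored *reward* to future work. That option lies between a full belief update and their `wildfire` approximation, which updates nothing.

We answer both questions for Gaussian beliefs in the matrix–vector query model. The model charges a planner for what it reads from the new posterior, and lets it use the previous session freely.

### 1.1 Related Work

**Re-use in planning.** Farhi and Indelman (2019) update a predicted belief by correcting its factors. Kopitkov and Indelman (2017, 2019) share entropy and covariance calculations through the matrix determinant lemma. The cost of these methods depends on the factors and variables involved, rather than on a belief distance. Novitsky et al. (2024) extend re-use to particle beliefs. We know of no earlier lower bound in terms of the distance.

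**Log-determinants.** Stochastic estimators combine random trace probes (Hutchinson, 1989) with Krylov iterations (Ubaru et al., 2017; Cortinovis and Kressner, 2022), often with a preconditioner (Wenger et al., 2022). The factor $D^2/\eta^2$ is the familiar cost of estimating one trace. Lower bounds for that problem appear in Jiang et al. (2021) and Woodruff et al. (2022). In a belief tree the Krylov vectors depend on the candidate, so these estimators require new products for each of the $N$ beliefs.

Our estimator shares all its products among the candidates. It uses the range finder of Halko et al. (2011) and cycle estimators of matrix moments (Li et al., 2014; Kong and Valiant, 2017). Predicting many quantities from one sketch, by U-statistics and medians, is also the idea of classical shadows (Huang et al., 2020).

**Linear systems.** Kaporin (1994) bounds conjugate gradient (CG) convergence by a trace and a determinant. The trace argument of Spielman and Woo (2009) gives $O(D^{4/3}\ln(D/\eta))$ passes for one belief when $D\ge1$ and $\eta\le1/2$. Learning a preconditioner over a sequence of systems is established practice (Morales and Nocedal, 2000; Hegde and Cockayne, 2025). Measuring such learning by a matrix potential goes back to Byrd and Nocedal (1989).

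Our hard instances use the hidden Gaussian and Wishart matrices of Simchowitz et al. (2018) and Braverman et al. (2020). Dereziński et al. (2026) and Shamir (2026) prove tight randomized lower bounds for one system in terms of its condition number. We need bounds for $N$ systems under a divergence constraint.

### 1.2 Paper Contributions

All results concern linear-Gaussian models, count passes, and use the parameter ranges given in the abstract.

(a) We show that one sketch of $O(D^2\eta^{-2}\ln N)$ passes updates the entropy rewards of $N$ beliefs with arbitrary future factors. The sketch does not depend on those factors.

(b) We prove a matching lower bound, up to the trivial limit of order $n$. It holds even for selecting one nearly optimal candidate under the joint-entropy reward.

(c) We determine the cost of updating the $N$ means. For $M\le D^2$ and large $n$ it is $\Theta(D^{4/3}M^{1/3})$. A deterministic algorithm attains this although the $N$ information matrices differ.

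### 1.3 Paper Outline

Section 2 formulates the problem. Section 3 presents the algorithms, and Section 4 the lower bounds and their consequences. Section 5 concludes. The longer proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Belief Definition

Let $b=\mathcal N(\mu,\Lambda^{-1})$ be the stored prediction of the current belief, and let $b'=\mathcal N(\mu',\Lambda'^{-1})$ be the posterior actually obtained. Both are distributions on $\mathbb R^n$. We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^TAx$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

For positive definite $P$ and $A$, define
$$\Phi(P,A)=\operatorname{tr}(P^{-1}A)+\operatorname{tr}(A^{-1}P)-2n=\sum_i\varphi(\lambda_i),\qquad \varphi(\lambda)=\frac{(\lambda-1)^2}{\lambda},$$
where the $\lambda_i$ are the eigenvalues of $P^{-1}A$. They lie between $1/(\Phi+2)$ and $\Phi+2$.

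Following Appendix B of Farhi and Indelman (2021), $\mathbb D_{\sqrt J}^2$ is the average of the two Kullback–Leibler (KL) divergences. Thus
$$4\,\mathbb D^2_{\sqrt J}(b,b')=\Phi(\Lambda,\Lambda')+\|\mu-\mu'\|^2_{\Lambda+\Lambda'}.\tag{1}$$

### 2.2 Belief Space Planning with Re-use

Node $j=1,\dots,N$ of the re-used tree multiplies the root by its future factors,
$$f_j(x)=\exp\big(-\tfrac12x^TB_jx+c_j^Tx\big),\qquad B_j\succeq0 .$$
Variables added by future steps are marginalized out of $f_j$. The stored belief is $b_j\propto bf_j$, with mean $\mu_j$. Its update is $b_j'\propto b'f_j$, with mean $\mu_j'$ and information matrix $\Lambda'_j=\Lambda'+B_j$. Up to a known constant, its negative joint entropy is
$$r_j=\tfrac12\ln\det(\Lambda'+B_j).$$

### 2.3 Problem Statement

**Assumption 1.** The planner knows $b$, all $f_j$, and a bound $D$ with $\mathbb D_{\sqrt J}(b,b')\le D$. Computation on known quantities is exact and free.

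**Assumption 2.** The planner accesses $b'$ through *passes*. A pass at a chosen point $x$ returns $\Lambda'(x-\mu')$, the gradient of the negative log-posterior.

A pass corresponds to one sweep over the factors of the new posterior. After the first, each pass yields a product $\Lambda'v$ for any chosen $v$. Hence $n+1$ passes determine $b'$.

We consider three tasks at accuracy $\eta$.

- **Action selection:** return $j$ with $r_j\ge\max_i r_i-\eta$.
- **Reward update:** return every $r_j$ to within $\eta$.
- **Mean update:** return $x_1,\dots,x_N$ with $\|x_j-\mu'_j\|_{\Lambda'_j}\le\eta$ for every $j$.

iX-BSP also tests distances below the root. For the mean update only, we add the corresponding promise.

**Assumption 3.** $\frac1N\sum_j\mathbb D^2_{\sqrt J}(b_j,b_j')\le D^2$.

An instance is *admissible* if it satisfies the assumptions of its task. Let $Q_{\rm act}$, $Q_{\rm rew}$ and $Q_{\rm mean}$ be the least pass budgets with which a randomized algorithm solves the respective task, with probability at least $2/3$, on every admissible instance.

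## 3 Approach

### 3.1 Comparing Planning Sessions

For a subspace $\mathcal S$ with basis matrix $V$, let $\Phi_{\mathcal S}(P,A)=\Phi(V^TPV,V^TAV)$. This is the discrepancy visible on $\mathcal S$. Neither restriction nor common future factors can increase it.

**Lemma 1.** For $B\succeq0$, we have $\Phi_{\mathcal S}(P+B,A+B)\le\Phi_{\mathcal S}(P,A)\le\Phi(P,A)$.

*Proof.* The quotient $v^T(A+B)v/v^T(P+B)v$ lies between $1$ and $v^TAv/v^TPv$. By the Courant–Fischer theorem, if the $i$-th largest generalized eigenvalue exceeds $1$, it cannot decrease when $B$ is removed or $\mathcal S$ is enlarged. Likewise, if the $i$-th smallest is below $1$, it cannot increase. Finally, $\varphi$ decreases on $(0,1]$ and increases on $[1,\infty)$. ∎

### 3.2 Updating Rewards without Updating Beliefs

We first remove the large relative discrepancies between the two sessions.

**Lemma 2 (Coarse correction).** With $O(D^2)$ products with $\Lambda'$, and with probability at least $0.9$, one can find $P\succ0$ such that $E=P^{-1/2}\Lambda'P^{-1/2}-I$ satisfies $\|E\|\le1/4$ and $\|E\|_F^2\le18D^2$.

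*Proof.* See Appendix A.

The remainder $E$ may have full rank and a large effect on the entropies. We estimate that effect without learning $E$.

Let $G=[g_1,\dots,g_k]$ have independent standard Gaussian entries, and write $(k)_p=k(k-1)\cdots(k-p+1)$. For a square matrix $Y$, define
$$T_p=\frac1{(k)_p}\sum_{i_1,\dots,i_p\text{ distinct}}\ \prod_{l=1}^p g_{i_l}^TYg_{i_{l+1}},\qquad \widehat L(Y)=\sum_{p=1}^{\lceil\log_4k\rceil}\frac{(-1)^{p+1}}pT_p,$$
with $i_{p+1}=i_1$. These depend only on $G^TYG$.

**Lemma 3 (Log-determinant from a sketch).** Let $Y$ be real, not necessarily symmetric, with $\|Y\|\le1/4$ and $\|Y\|_F^2\le F$. If $k\ge64\max\{1,F\}$, then
$$\mathbb E\big[(\widehat L(Y)-\ln\det(I+Y))^2\big]\le 49F/k.$$

*Proof.* See Appendix B.

**Algorithm 1 (UpdateRewards).**

1. Find $P$ by Lemma 2. Change coordinates so that $P=I$ and $\Lambda'=I+E$. This shifts all rewards by one known constant.
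2. Set $k=\lceil3600D^2/\eta^2\rceil$. Draw $\lceil8\ln(10N)\rceil$ independent copies of $G$, and compute $EG$ for each.
3. For each $j$, put $\Sigma_j=(I+B_j)^{-1}$. Return $\frac12\ln\det(I+B_j)$ plus half the median of $\widehat L(\Sigma_jE)$ over the copies.

**Theorem 1.** Let $N\ge2$ and $0<\eta\le\min\{1,D\}$. Algorithm 1 uses $O(D^2\eta^{-2}\ln N)$ passes, chosen independently of the future factors. With probability at least $0.8$ it returns every $r_j$ to within $\eta/2$, and so also solves action selection.

*Proof.* Step 3 needs no passes, since $G^T\Sigma_jEG=(\Sigma_jG)^T(EG)$. We have
$$\det(\Lambda'+B_j)=\det(I+B_j)\det(I+\Sigma_jE).$$
Suppose step 1 succeeds. As $\|\Sigma_j\|\le1$, Lemma 3 applies to $\Sigma_jE$ with $F=18D^2$. Each copy therefore errs by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $1/(10N)$. A union bound completes the proof. ∎

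*Remark.* The same proof covers $\frac12\ln\det(U_j^T\Lambda_j'U_j)$ for any known $U_j$ of full column rank. Take $\Sigma_j=U_j(U_j^T(I+B_j)U_j)^{-1}U_j^T\preceq I$. The entropy of a marginal is a difference of two such terms, so the upper bound also holds for focused entropy rewards.

### 3.3 Incremental Update of the Means

Each mean solves a linear system. If a solver converges slowly on one belief, its Krylov space must contain a large discrepancy. We remove a fixed share of that discrepancy from our estimate of the root, which benefits all later beliefs.

Let $g(y)=\sqrt{\coth(y/2)}-1$ for $y>0$. This function is convex and decreasing, because $\ln\coth(y/2)=2\sum_{i\text{ odd}}e^{-iy}/i$.

**Lemma 4 (Slow progress reveals discrepancy).** Let $A\succ0$, $\mathcal K_l=\operatorname{span}\{w,Aw,\dots,A^{l-1}w\}$ and $m_l=\min_{x\in\mathcal K_l}|w-Ax|^2$. If $m_k>0$, then
$$\Phi_{\mathcal K_{k+1}}(I,A)\ge2\sum_{l=0}^{k-1}g\Big(\ln\frac{m_l}{m_{l+1}}\Big).$$

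*Proof.* See Appendix C.

**Lemma 5 (Removing it).** Given $P\succ0$ and the action of $A\succ0$ on $\mathcal S$, one can compute $P^+\succ0$ with $\Phi(P^+,A)\le\Phi(P,A)-\frac12\Phi_{\mathcal S}(P,A)$.

*Proof.* See Appendix D.

**Algorithm 2 (UpdateMeans).** Set $P=\Lambda$ and $K=4D^2+2$. For $j=1,\dots,N$:

1. Make a pass at $\mu_j$ to obtain the residual $\Lambda'_j(\mu_j'-\mu_j)$.
2. In coordinates where $P+B_j=I$, run the minimal residual method from $\mu_j$. Return the first iterate whose squared residual is at most $\eta^2/K$.
3. Update $P$ by Lemma 5, with $A=\Lambda'$ and $\mathcal S$ the span of the vectors multiplied in step 2.

**Theorem 2.** Let $D,\eta>0$ and $M_+=N\ln(1+4D^2K^2/\eta^2)$. Under Assumptions 1–3, Algorithm 2 solves the mean update deterministically in at most
$$2N+5(D^4M_+)^{1/3}+\frac{3M_+}{\ln(2+M_+/D^2)}$$
passes.

*Proof.* Throughout, $\Phi(P,\Lambda')\le4D^2$. By Lemma 1, the matrix in step 2 has its spectrum in $[1/K,K]$. The stopping rule therefore gives accuracy $\eta$. The initial squared residual is at most $Ke_j$, where $e_j=\|\mu_j-\mu_j'\|^2_{\Lambda_j'}$.

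For each belief, set aside the pass in step 1 and the last iteration in step 2. Suppose $q\ge1$ iterations remain in total, and that they reduce the logarithm of the squared residual by $y_1,\dots,y_q$. The stopping rule, concavity and Assumption 3 give
$$\sum_iy_i\le\sum_j\ln(1+K^2e_j/\eta^2)\le M_+.$$
By Lemmas 4, 1 and 5, each belief reduces $\Phi(P,\Lambda')$ by at least the sum of its terms $g(y_i)$. Jensen's inequality yields
$$q\,g(M_+/q)\le\sum_ig(y_i)\le4D^2.$$

Put $y=M_+/q$. If $y\le1$, then $g(y)\ge\sqrt{2/y}-1\ge0.4/\sqrt y$, so $q\le(100D^4M_+)^{1/3}$. If $y>1$, use $g(y)\ge e^{-y}$ to get $2+M_+/D^2\le2+4ye^y\le e^{3y}$. Then $q\le3M_+/\ln(2+M_+/D^2)$. ∎

## 4 Results

### 4.1 Lower Bound for Action Selection

In the hard instance, each candidate observes half of the coordinates. The new posterior is slightly less certain on the half observed by one candidate, and a random perturbation conceals which candidate that is.

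**Theorem 3.** For $n,N\ge2$ and $0<\eta\le10^{-5}\min\{1,D\}$,
$$Q_{\rm act}=\Omega\big(\min\{n,\ D^2\eta^{-2}\ln N\}\big).$$

*Proof.* See Appendix E.

### 4.2 Lower Bound for the Mean Update

Here the hard instance is a tree of depth one. Its measurements are sampled from the stored predictive distribution, as in iX-BSP.

**Theorem 4.** There is an absolute $\eta_0>0$ such that, for $n,N\ge1$, $D\ge1$, $0<\eta\le\eta_0$ and $M=N\ln(1/\eta)$,
$$Q_{\rm mean}=\Omega\Big(\min\Big\{n,\ N+(D^4M)^{1/3}+\frac M{\ln(2+M/D^2)}\Big\}\Big).$$

*Proof.* See Appendix F.

### 4.3 The Cost of Re-use

**Corollary 1.** For a sufficiently small absolute $\eta_0>0$:

(i) If $n,N\ge2$ and $\eta\le\eta_0\min\{1,D\}$, then $Q_{\rm act}$ and $Q_{\rm rew}$ are both $\Theta(\min\{n,D^2\eta^{-2}\ln N\})$.

(ii) If $D\ge1$ and $\eta\le\eta_0/D$, then Theorem 4 is tight up to an absolute constant.

*Proof.* Every task can be solved in $n+1$ passes. Rewards accurate to $\eta$ give a $2\eta$-optimal candidate, so Theorems 1 and 3 imply (i). In (ii) we have $M\le M_+\le9M$, so Theorem 2 matches Theorem 4. ∎

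Within these ranges, there are three consequences for iX-BSP.

- **Updating every belief can be exponentially wasteful.** At $D=1$ and $\eta=\eta_0$, the means cost $\Theta(\min\{n,N\})$ passes. An entropy-based decision costs $\Theta(\min\{n,\ln N\})$, which is at most linear in the horizon for a tree of fixed branching.
- **When means are needed, their updates should share work.** For $M\le D^2$ and large $n$, the joint cost is $\Theta(N^{1/3})$ times the cost of one belief.
- **The threshold $\epsilon_c$ depends on the task.** The reward cost reaches order $n$, the cost of reading the entire posterior, at $D\asymp\eta\sqrt{n/\ln N}$. For the means with $M\le n$, it does so at $D\asymp(n^3/M)^{1/4}$.

## 5 Conclusions

For linear-Gaussian beliefs, the distance used by iX-BSP determines the worst-case number of passes needed for re-use. Entropy rewards cost a number logarithmic in the size of the tree. Means cost a number at least linear in it, until the whole posterior has been read.

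These are not bounds on running time. Algorithm 1 still does arithmetic for every candidate, and evaluating $\widehat L$ directly takes $k^{O(\log k)}$ operations. The hard instances are dense, so sparsity may permit better bounds. We have not treated relinearization or the importance weights of iX-BSP, and Theorem 1 does not cover rewards that depend on the mean. For fixed $\eta\le\eta_0$ and growing $D$, Theorems 2 and 4 can differ by a factor logarithmic in $D$.

## A Proof of Lemma 2

Choose coordinates with $\Lambda=I$. Write $A=\Lambda'$, $E_0=A-I$ and $\Phi_0=4D^2$. If $\Phi_0\le1/20$, the spectrum of $A$ lies in $[4/5,5/4]$, and $P=I$ suffices. Assume $\Phi_0>1/20$.

**Finding a subspace.** We use Theorem 10.6 of Halko et al. (2011), with oversampling equal to the target rank. Let $E_0$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $G$ be an $n\times2h$ standard Gaussian matrix with $4\le2h\le n$. If $\Pi$ projects onto the orthogonal complement of the range of $E_0G$, then
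$$\mathbb E\|\Pi E_0\|\le\Big(1+\sqrt{\tfrac h{h-1}}\Big)\sigma_{h+1}+e\sqrt{\tfrac2h}\Big(\sum_{i>h}\sigma_i^2\Big)^{1/2}.$$

Take $h=\lceil10^6\Phi_0\rceil$. If $2h>n$, read $A$ entirely and set $P=A$. Otherwise, note that at most $2\Phi_0$ singular values exceed $1$, since $\varphi(2)=1/2$. The squares of the others sum to at most $2\Phi_0$. Hence $\sigma_{h+1}^2\le4\Phi_0/h$, and the expectation is at most $11\sqrt{\Phi_0/h}$. With probability at least $0.9$,
$$\|\Pi E_0\Pi\|\le1/8.$$
Assume this event. Lemma 1 then gives $\|\Pi E_0\Pi\|_F^2\le\frac98\Phi_0$.

**Tilting the subspace.** Let $Q$ be an orthonormal basis of the range of $E_0G$. We maintain a matrix $V$ with $Q^TV=I$ and $AV$ known, starting from $V=Q$. Put $H=V^TAV$. While some $x$ satisfies $|\Pi AVx|^2>\frac12x^THx$, set
$$w=\Pi AVx,\qquad V\leftarrow V-\frac{w\,x^TH}{x^THx}.$$
Each step costs one product and preserves $Q^TV=I$. It leaves $V$ unchanged on the $H$-orthogonal complement of $x$. It replaces $x^THx$ by
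$$x^THx-2|w|^2+w^TAw\le x^THx-\tfrac78|w|^2<\tfrac9{16}x^THx.$$
By Hadamard's inequality in an $H$-orthonormal basis, $\det H$ is multiplied by at most $9/16$.

The constraint $Q^TV=I$ forces $H\succeq(Q^TA^{-1}Q)^{-1}$. The total decrease of $\ln\det H$ is therefore at most
$$\ln\det(Q^TAQ)+\ln\det(Q^TA^{-1}Q)\le\operatorname{tr}\,Q^T(A+A^{-1}-2I)Q\le\Phi_0.$$
So there are at most $2\Phi_0$ steps. We abort if this limit is exceeded, which bounds the cost outside the good event too.

**Defining $P$.** Let $L=I-VQ^T$, so that $\Pi L=L$. Set $P=A-L^TE_0L$. Writing $v=Vx+y$ with $x=Q^Tv$ and $y=Lv$, we obtain
$$v^TPv=x^THx+2y^T\Pi AVx+|y|^2\ge x^THx-2|\Pi AVx|^2+\tfrac12|y|^2\ge\tfrac12|y|^2.$$
The first expression shows that $P$ is known. It is positive when $y\ne0$, and equals $x^THx$ when $y=0$, so $P\succ0$. The inequality also gives $\|LP^{-1/2}\|^2\le2$. Since
$$E=(LP^{-1/2})^T\,\Pi E_0\Pi\,(LP^{-1/2}),$$
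we conclude that $\|E\|\le1/4$ and $\|E\|_F^2\le\frac92\Phi_0=18D^2$. ∎

## B Proof of Lemma 3

Put $x=16F$. A product of $l\ge2$ factors from $\{Y,Y^T\}$ has trace of absolute value at most $F4^{-(l-2)}=x4^{-l}$.

Write $g_ig_i^T=I+Z_i$. The $Z_i$ are independent and centered, with
$$\mathbb E[(Z_i)_{ab}(Z_i)_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}.\tag{2}$$
Each summand of $T_p$ equals $\operatorname{tr}\prod_lY(I+Z_{i_l})$. Expand it according to the set $R\subseteq\{1,\dots,p\}$ of positions at which $Z$ is chosen. This gives
$$T_p-\operatorname{tr}Y^p=\sum_{r=1}^p\frac1{(k)_r}\sum_{\substack{U\subseteq\{1,\dots,k\}\\|U|=r}}\ \sum_{|R|=r}h_{R,U},\qquad h_{R,U}=\sum_{(j_1,\dots,j_r)}\operatorname{tr}(Y^{a_1}Z_{j_1}\cdots Y^{a_r}Z_{j_r}).$$
The last sum runs over the orderings of $U$. The exponents $a_l\ge1$ are the cyclic gaps of $R$, and they sum to $p$. Terms with different sets $U$ are orthogonal in $L^2$.

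To bound $\mathbb Eh_{R,U}^2$, label the $2r$ index slots of the $Z$'s in a trace. There are two perfect matchings on these slots. One pairs the two slots of each $Z$. The other, $\nu_0$, pairs slots joined by a power of $Y$. Their union is a single alternating cycle.

By (2), $\mathbb Eh_{R,U}^2$ is $r!$ times a sum over the $2^rr!$ slot permutations $\gamma$ that preserve the first matching. The term for $\gamma$ is a product of traces, one for each cycle of $\nu_0\cup\gamma\nu_0$. Each trace has at least two factors, and there are $2p$ factors in total. The term is therefore at most $16^{-p}x^{\#\text{cycles}}$ in absolute value.

A permutation preserving both matchings is determined by the image of one slot. So at most $2r$ choices of $\gamma$ give the same matching $\gamma\nu_0$. Summing over all perfect matchings $\nu$,
$$\sum_\nu x^{\#\text{cycles}(\nu_0\cup\nu)}=x(x+2)\cdots(x+2r-2).$$
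This follows by induction: a fixed slot either closes a cycle with its $\nu_0$-partner, or joins one of the other $2r-2$ slots. Thus
$$\mathbb Eh_{R,U}^2\le r!\,2r\,16^{-p}\prod_{i<r}(x+2i).$$

Orthogonality over $U$ and the triangle inequality over $R$ give
$$\operatorname{Var}T_p\le16^{-p}\sum_{r=1}^p\binom pr^2\,2r\prod_{i<r}\frac{x+2i}{k-i}.$$
As $x\le k/4$ and $p\le k/4$, every factor in the product is at most $1$. The first factor is $x/k$. Hence $\operatorname{Var}T_p\le32p\,4^{-p}F/k$, and $\widehat L$ has standard deviation at most $\sqrt{32F/k}$.

Finally, $\ln\det(I+Y)=\sum_{p\ge1}(-1)^{p+1}\operatorname{tr}Y^p/p$. The omitted terms sum in absolute value to at most $x/(3k)\le\sqrt{F/k}$. The mean squared error is at most $33F/k$, which proves the lemma. ∎

## C Proof of Lemma 4

Run CG on $Ax=w$ from zero. Since $m_k>0$, its residuals $w_0,\dots,w_k$ are nonzero and form an orthogonal basis of $\mathcal K_{k+1}$. Its steps $s_0,\dots,s_k$ form an $A$-orthogonal basis. Put
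$$\rho_i=|w_i|^2,\qquad\delta_i=s_i^TAs_i,\qquad h_i=\sum_{l\le i}1/\rho_l.$$
The CG recurrence gives $s_i/\delta_i=\sum_{l\le i}w_l/\rho_l$. The residuals attainable from $\mathcal K_i$ form the affine hull of $w_0,\dots,w_i$, so $m_i=1/h_i$.

Let $T$ be the compression of $A$ to $\mathcal K_{k+1}$. Computing in the two bases, with $1/\delta_{-1}=0$,
$$\operatorname{tr}T=\sum_{i=0}^k\rho_i\Big(\frac1{\delta_i}+\frac1{\delta_{i-1}}\Big),\qquad\operatorname{tr}T^{-1}=\sum_{i=0}^k\frac{|s_i|^2}{\delta_i}=\sum_{i=0}^k\delta_ih_i.$$
With the convention $\rho_{k+1}=0$, the arithmetic–geometric mean inequality gives
$$\operatorname{tr}T+\operatorname{tr}T^{-1}\ge2\sum_{i=0}^k\sqrt{(\rho_i+\rho_{i+1})h_i}.$$

Let $y_i=\ln(h_{i+1}/h_i)=\ln(m_i/m_{i+1})$ for $0\le i<k$, and set $y_{-1}=y_k=\infty$. Then
$$(\rho_i+\rho_{i+1})h_i=\frac1{1-e^{-y_{i-1}}}+\frac1{e^{y_i}-1}=\tfrac12\coth\tfrac{y_{i-1}}2+\tfrac12\coth\tfrac{y_i}2.$$
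By concavity, its square root is at least $1+\frac12g(y_{i-1})+\frac12g(y_i)$. Sum over $i$ and subtract $2(k+1)$. ∎

## D Proof of Lemma 5

Take coordinates with $P=I$. Let $v_i$ be orthonormal eigenvectors of the compression of $A$ to $\mathcal S$, with eigenvalues $\lambda_i$. Split $\Phi_{\mathcal S}=\Phi^-+\Phi^+$ according to whether $\lambda_i<1$ or $\lambda_i>1$.

Set $P_1=I-\sum_{\lambda_i<1}(1-\lambda_i)v_iv_i^T$. Since $v_i^TA^{-1}v_i\ge1/\lambda_i$,
$$\Phi(P_1,A)-\Phi(I,A)=\sum_{\lambda_i<1}(1-\lambda_i)(1-v_i^TA^{-1}v_i)\le-\Phi^-.$$

The action of $A^{-1}$ on $A\mathcal S$ is also known. For $y=Av$, the Cauchy–Schwarz inequality gives $y^TA^{-1}y/|y|^2\le|v|^2/v^TAv$. So the $i$-th smallest eigenvalue of $A^{-1}$ compressed to $A\mathcal S$ is at most the reciprocal of the $i$-th largest $\lambda$.

Apply the construction above to $A^{-1}$ and $A\mathcal S$, and invert the result. This gives $P_2$ with $\Phi(P_2,A)\le\Phi(I,A)-\Phi^+$. Return $P_1$ if $\Phi^-\ge\Phi^+$, and $P_2$ otherwise. ∎

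## E Proof of Theorem 3

In both lower bounds $\mu=\mu'=0$, so a pass is a matrix–vector product. By linearity, we may take the queries to be orthonormal. On inadmissible inputs, the algorithm is stopped at its budget $q$. Unused coordinates are known independent standard Gaussians that no future factor involves.

**The instance.** Discard a coordinate if necessary, so that $n$ is even. Put $N'=\min\{N,\max\{2,\lfloor e^{n/40}\rfloor\}\}$. There are diagonal sign matrices $K_1,\dots,K_{N'}$ with
$$\operatorname{tr}K_j=0,\qquad\operatorname{tr}K_iK_j\le n/2\quad(i\ne j).$$
For $N'=2$, take $K_2=-K_1$. Otherwise take diagonals $(w,-w)$ with $w$ uniformly random. Each pair violates the bound with probability at most $e^{-n/16}$, so a union bound applies.

Let $B_j=(I+K_j)/2$ and $c_j=0$. Any further candidates duplicate the first and are identified with it. Set
$$\tau=50\eta,\qquad\vartheta^2=\min\Big\{\frac{D^2}{100},\frac{\eta^2n}{144\ln N'}\Big\},\qquad W=\frac\vartheta n\cdot\frac{\Gamma+\Gamma^T}{\sqrt2},$$
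where $\Gamma$ has independent standard Gaussian entries. Draw $J$ uniformly from $\{1,\dots,N'\}$, and let
$$\Lambda=I,\qquad\Lambda'=I+W-\tfrac\tau nK_J.$$

**Admissibility.** The standard bound $\mathbb E\|\Gamma\|\le2\sqrt n$ gives $\mathbb E\|W\|\le\eta$. Also $\mathbb E\|W\|_F^2\le2\vartheta^2$. With probability at least $0.98$, therefore, $\|W\|\le10^{-3}$ and $\|W\|_F^2\le2D^2$. On this event $\|\Lambda'-I\|\le0.002$ and $\|\Lambda'-I\|_F\le1.5D$. Hence $\Phi(I,\Lambda')\le4D^2$.

**Candidate $J$ wins.** Let $u_j(W)=\frac12\ln\det(I+B_j+W)$. On the convex set $\{\|W\|\le10^{-3}\}$, this function is $\sqrt n$-Lipschitz in the Frobenius norm. Extend it by composing with the nearest-point projection onto that set.

The extensions have a common expectation, by permutation invariance. As functions of $\Gamma$, they are $\vartheta\sqrt{2/n}$-Lipschitz. By Gaussian concentration, all lie within $\tau/100$ of their expectation, except with probability
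$$2N'\exp\big(-\eta^2n/(16\vartheta^2)\big)\le2N'^{-8}<0.01.$$

Now differentiate the reward along the segment from $W$ to $W-\frac\tau nK_J$. The inverse matrix stays within $0.003$ in norm of $(I+B_j)^{-1}=\frac34I-\frac14K_j$. Therefore
$$\Big|r_j-u_j(W)-\frac\tau{8n}\operatorname{tr}K_jK_J\Big|\le\frac\tau{500}.$$
With probability at least $0.97$, the instance is admissible and every $j\ne J$ satisfies
$$r_J-r_j\ge\tau\big(\tfrac1{16}-\tfrac1{250}-\tfrac1{50}\big)>\eta.$$
A correct algorithm thus identifies $J$ with probability greater than $0.6$.

**Information per pass.** Let $\mathbb P_j$ be the law of the transcript given $J=j$. Let $\mathbb P_0$ be its law when $\Lambda'=I+W$. Consider a query $v$, and let $\Pi$ project orthogonally to the earlier queries.

By symmetry, the earlier answers determine $(I-\Pi)\Lambda'v$. By rotational invariance and independence of Gaussian entries, $\Pi Wv$ is conditionally centered Gaussian with covariance $(\vartheta/n)^2(\Pi+vv^T)$. The conditional means of the answer under $\mathbb P_j$ and $\mathbb P_0$ differ by a vector of length at most $\tau/n$. The chain rule gives
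$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le q\tau^2/(2\vartheta^2).$$

Under $\mathbb P_0$, the output equals an independent uniform $J$ with probability $1/N'$. Data processing now gives
$$\frac{q\tau^2}{2\vartheta^2}\ge0.6\ln(0.6N')+0.4\ln\frac{0.4N'}{N'-1}\ge0.02\ln N'.$$
Hence $q=\Omega(\min\{n,D^2\eta^{-2}\ln N'\})$. If $N'=N$, we are done. Otherwise $\ln N'\ge n/80$, and $D\ge\eta$ gives $q=\Omega(n)$. ∎

## F Proof of Theorem 4

Let $\mathcal W_p(m)$ be the law of $GG^T$ for a $p\times m$ standard Gaussian matrix $G$. We use the following facts about $S\sim\mathcal W_p(m)$ with $m>p+1$ (Muirhead, 1982, Section 3.2).

- $\mathbb ES^{-1}=I/(m-p-1)$ and $\mathbb E\det S^{-1}=\prod_{i=0}^{p-1}(m-i-2)^{-1}$.
- For fixed $w$, the variable $w^TS^{-1}w$ has the law of $|w|^2/\chi^2_{m-p+1}$.
- For a fixed unit vector $v$, we have $Sv=\chi^2v+\chi\xi$, with $\chi^2\sim\chi^2_m$ and $\xi$ standard Gaussian on $v^\perp$. The Schur complement on $v^\perp$ has law $\mathcal W_{p-1}(m-1)$. The variables $\chi$, $\xi$ and this complement are independent.

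### F.1 The effect of one pass

**Lemma 6.** Let $S\sim\mathcal W_p(m)$ with $m>p+1$. Fix a unit vector $v$ and a $p\times l$ matrix $R$ of rank $l\le p-5$. Put $R_+=R-Svv^TR/(v^TSv)$. Then
$$\mathbb E\frac{\det R^TR}{\det R_+^TR_+}\le\frac m{p-l-4}.$$

*Proof.* We first recall a classical inverse-moment bound. If $\zeta\sim\mathcal N(\theta,I_h)$ and $h\ge5$, then
$$f:=\mathbb E|\zeta|^{-2}\le\frac1{|\theta|^2+h-4}.\tag{3}$$
Indeed, $f=\mathbb E(h-2+2X)^{-1}$ for $X$ Poisson with mean $|\theta|^2/2$. Therefore
$$1=\mathbb E\frac{2X}{h-4+2X}+\mathbb E\frac{h-4}{h-4+2X}\ge|\theta|^2f+(h-4)f.$$

The determinant ratio is unchanged if $R$ is multiplied on the right by an invertible matrix. We may thus assume that its columns are orthonormal and that all but the first are orthogonal to $v$. Write the first as $av+u$, with $u\perp v$.

Only that column changes, and it becomes $u-a\xi/\chi$. So $\det R_+^TR_+=|u-a\xi'/\chi|^2$. Here $\xi'$ is standard Gaussian on the space orthogonal to $v$ and the other columns, which has dimension $h=p-l$. By (3), convexity and $|u|^2+a^2=1$,
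$$\mathbb E\big[(\det R_+^TR_+)^{-1}\,\big|\,\chi\big]\le\frac1{|u|^2+a^2(h-4)/\chi^2}\le|u|^2+\frac{a^2\chi^2}{h-4}.$$
Taking expectations proves the lemma. ∎

### F.2 The instance

The budget satisfies $q\ge1$. Indeed, with $\Lambda=\Lambda'=I$ and trivial future factors, opposite unit vectors are both admissible values of $\mu'$. If $24q>n$, the theorem holds. Otherwise work in dimension $d=24q$, and put
$$N'=\min\{N,2q\},\qquad\Delta=D^2/10^4,\qquad F(s)=d\min\{\sqrt{d/s},\,d/s\}.$$

Let $s\ge N'+5$ be the least integer with $F(s)\le\Delta$, and write $F=F(s)$. If $s=N'+5$, then $s\le d$ and $F\ge d$. Otherwise $F\ge F(s-1)/2>\Delta/2$. In either case $F\ge5\cdot10^{-5}$. Also
$$s\le N'+5+\min\{d^3/\Delta^2,\ d^2/\Delta\}.\tag{4}$$

Let $m=d+s+1$, $W\sim\mathcal W_d(m)$, $A=W/\sqrt{ms}$ and $\beta=1/(600F+4)$. Define
$$\Lambda=(1-\beta)I,\qquad\Lambda'=A-\beta I,\qquad B_j=\beta I.$$
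Draw the $c_j$ independently from $\mathcal N(0,\gamma^2I)$, where $\gamma^2=\beta/(1-\beta)$. This is the law obtained by sampling a measurement $z_j=x+\text{noise}$ from the stored belief, with noise covariance $I/\beta$, and setting $c_j=\beta z_j$. Then
$$b_j=\mathcal N(c_j,I),\qquad b_j'=\mathcal N(A^{-1}c_j,A^{-1}).$$

We have $\mathbb E\Phi(I,A)=2d(\sqrt{m/s}-1)\le3F$. With probability at least $0.99$, therefore, $\Phi(I,A)\le300F$, and hence $A\succeq2\beta I$. On this event, summing over the eigenvalues of $A$,
$$\Phi(\Lambda,\Lambda')=\sum_i\frac{(\lambda_i-1)^2}{(1-\beta)(\lambda_i-\beta)}\le3\Phi(I,A),$$
$$\mathbb E\big[\|\mu_j-\mu_j'\|^2_{I+A}\,\big|\,A\big]=\gamma^2\sum_i\varphi(\lambda_i)(1+1/\lambda_i)\le\Phi(I,A).$$
Since $101\cdot300F\le4D^2$, equation (1) and Markov's inequality show that the instance is admissible with probability at least $0.98$.

### F.3 The remaining error

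Let $C=[c_1,\dots,c_{N'}]$. Start with $S=W$ and $R=C$. After each query $v$, replace them by
$$S-\frac{Svv^TS}{v^TSv}\qquad\text{and}\qquad R-\frac{Svv^TR}{v^TSv}.$$
This is Gaussian elimination along the queries. Both $R$ and $W-S$ are known from the transcript, so the next query reveals exactly $Sv$.

By induction, after $i$ queries spanning $\mathcal V$, the matrix $S$ is conditionally $\mathcal W_{d-i}(m-i)$ on $\mathcal V^\perp$. If $w_j$ is column $j$ of $R$, block elimination gives
$$\min_{x\in\mathcal V}\|x-A^{-1}c_j\|_A^2=\sqrt{ms}\;w_j^TS^{-1}w_j.\tag{5}$$

During the first $q+1$ queries, and for $l\le N'$, the bound in Lemma 6 is at most $\kappa=1+4s/d$. After $q$ queries, choose $j$ with the largest $|w_j|$. We claim that, with probability at least $0.99$,
$$|w_j|^2\ge\frac{\theta\gamma^2d}{800},\qquad\theta=\begin{cases}1,&2q\le N,\\ \kappa^{-q/N},&2q>N.\end{cases}\tag{6}$$

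If $2q>N$, iterating Lemma 6 gives $\mathbb E(\det R^TR)^{-1}\le\kappa^q(2/(\gamma^2d))^N$. The inequalities of Markov and Hadamard then give (6).

If $2q\le N$, then $N'=2q$, and $R-C$ has rank at most $q$. So $\|R\|_F^2$ is at least the sum of the $q$ smallest eigenvalues of $C^TC$. That sum is at least $q^2/\operatorname{tr}(C^TC)^{-1}$. Since $\mathbb E\operatorname{tr}(C^TC)^{-1}\le4q/(\gamma^2d)$, Markov's inequality again gives (6).

Now make one extra query so that the output $x_j$ lies in $\mathcal V$. Apply Lemma 6 to the single column $w_j$. With probability at least $0.99$, its squared length falls by a factor of at most $100\kappa$. With probability at least $0.99$, the new column satisfies $w_j^TS^{-1}w_j\ge|w_j|^2/(100(s+2))$.

Combine these events with (5) and (6). With probability at least $0.95$, the instance is admissible and
$$\|x_j-\mu_j'\|_A^2\ge a_1\theta\gamma^2\,\frac{d\sqrt{m/s}}\kappa\ge\frac{a_1}5\,\theta\beta F\ge a_2\theta,$$
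for absolute constants $a_1,a_2>0$. The middle inequality follows by treating $s\le d$ and $s>d$ separately. The last uses the lower bound on $F$. Correctness of the algorithm therefore requires $\eta^2\ge a_2\theta$.

### F.4 Counting passes

Take $\eta_0<\min\{a_2,e^{-2}\}$. Then $\theta\le\eta<1$, so $q>N/2$ and $q\ln\kappa\ge M$. By (4) and $d=24q$,
$$M\le\frac{N+5}6+q\ln\Big(1+4\min\Big\{\frac{d^2}{\Delta^2},\frac d\Delta\Big\}\Big).$$
The first term on the right is at most $N\le M/2$.

Using the first entry of the minimum gives $M/2\le4qd^2/\Delta^2$, so $q=\Omega((D^4M)^{1/3})$. Using the second gives $M/2\le q\ln(1+96q/\Delta)$. This implies $q=\Omega(M/\ln(2+M/D^2))$ when $q\le M$, and that bound is immediate when $q>M$. Together with $q>N/2$, these bounds prove the theorem. ∎
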